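# Phase Retrieval for Sparse Signals: Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support whose differences are all distinct is determined by those differences, apart from a two-parameter family of six-point sets. This fact underlies the collision-free uniqueness conditions for sparse phase retrieval. It does not say how large the exceptional families become when collisions are allowed. We therefore ask: *"How many degrees of freedom can the support of an ambiguous signal have?"*

We answer this question with no assumption on collisions. For $N$ deltas with arbitrary coefficients the answer is $\lfloor N/2\rfloor$, which is essentially known. We show that it drops to $\lfloor N/3\rfloor+1$ for coefficients $\pm1$ and $N\ge7$. For equal coefficients, that is, for the turnpike problem, we determine it for every $N\ge18$, and it depends on whether $3$ divides $N$. We deduce the exact order of the probability that a random discrete support is ambiguous. The main tool is a sharp inequality that allows arbitrary cancellation: if two complex polynomials have Newton polytopes of dimension at least $k$, and that of their product has dimension $r\ge2k$, then the product has at least $(k+1)(r-k+1)$ terms.

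## I. Introduction

Diffraction and imaging experiments often record only the magnitude of a Fourier transform (FT). Phase retrieval (PR) asks for the signal behind these data. When the signal consists of a few point sources, the geometry of its support largely decides whether the answer is unique.

Ranieri, Chebira, Lu and Vetterli [1] studied this geometry when the autocorrelation function (ACF) has no *collisions*, meaning that no nonzero difference of two locations is repeated. They described the exceptional supports as a union of 2-dimensional subspaces. They then treated multidimensional signals by comparing the dimension of the signal with the dimension of these subspaces.

This comparison suggests that a support spread over enough dimensions should force uniqueness, whatever its collisions. In this paper we find how many dimensions are needed. For example, for every $D\ge4$, the smallest point set that spans $\mathbb R^D$ and is not determined by its differences has exactly $3D-3$ points.

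The thresholds also matter in one dimension. A random set of $30$ integers in $\{1,\dots,M\}$ has a collision with probability of order $M^{-1}$. Known results on lacunary polynomials bound its probability of being ambiguous by $O(M^{-14})$. We show that the true order is $M^{-18}$, and we find the constant.

We first state the problem and review earlier work. We then give the uniqueness conditions, whose proofs are collected in the Appendix.

## II. Problem statement and applications

### A. Sparse signals and their rank

An $N$-sparse signal is
$$f(\mathbf x)=\sum_{i=1}^N c_i\,\delta(\mathbf x-\mathbf a_i),$$
with distinct locations $\mathbf a_i\in\mathbb R^D$ and nonzero real coefficients $c_i$. Knowing $|\widehat f|$ is the same as knowing the ACF of $f$.

As in [1], we write $f\sim g$ if $g(\mathbf x)=\pm f(\mathbf k\pm\mathbf x)$ for some $\mathbf k$. We call $f$ *ambiguous* if some sparse signal $g\not\sim f$ has the same ACF. Unless stated otherwise, $g$ may have any finite number of deltas and any real coefficients.

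**Definition 1 (Rank).** The rank of $f$ is the dimension over $\mathbb Q$ of the rational span of the differences $\mathbf a_i-\mathbf a_j$.

The rank is at least the affine dimension of the support, with equality for supports in $\mathbb Z^D$. On a continuous domain it can be as large as $N-1$, even when $D=1$.

**Problem 1 (Largest ambiguous rank).** Find the largest rank of an ambiguous $N$-sparse signal when its coefficients are arbitrary, when they are all $\pm1$, and when they are all $1$.

We denote the three answers by $\rho_{\mathbb R}(N)$, $\rho_\pm(N)$ and $\rho_1(N)$.

### B. Polynomial formulation

For a nonzero Laurent polynomial $F$ in several variables, we use the following notation:

- $|F|$ is its number of terms;
- $\operatorname{rk}F$ is the dimension of its Newton polytope, the convex hull of its exponents;
- $F^*$ is obtained by inverting every variable.

We call $F$ *symmetric* if $F^*$ equals $F$ up to a sign and a monomial.

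The supports of two sparse signals $f,g$ generate a group isomorphic to some $\mathbb Z^s$. The signals thus become real Laurent polynomials $F,G$. The rank of $f$ is $\operatorname{rk}F$, and its ACF becomes $FF^*$. Conversely, any such polynomials give signals on $\mathbb R^D$ once the variables are assigned rationally independent shifts. In particular, the answers to Problem 1 do not depend on $D$.

The following description of ambiguities is classical.

**Proposition 1 ([4]).** We have $FF^*=GG^*$ if and only if there are real Laurent polynomials $P,Q$ such that $F=PQ$ and, up to a sign and a monomial, $G=P^*Q$. The two signals are inequivalent if and only if neither $P$ nor $Q$ is symmetric.

Indeed, write $F=PQ$ and $G=RQ$ with $P,R$ coprime. Then $PP^*=RR^*$ shows that $R$ and $P^*$ divide each other, and that their ratio is a monomial with coefficient $\pm1$. The remaining assertions are immediate.

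### C. Applications

Arbitrary coefficients model stars of unequal brightness or the paths of a communication channel. Coefficients $\pm1$ arise when the indicator function of a union of intervals is differentiated [7]. Unit coefficients model identical atoms. They also give the *turnpike problem*, in which a set is recovered from the multiset of its differences.

## III. Literature review

### A. Continuous PR

Bloom [2] found a collision-free counterexample to uniqueness with six points. Bekir and Golomb [3] showed that all such counterexamples belong to one family, and Xia and Xu [7] give a reduction of the real case to the integer case. Senechal [6] obtained uniqueness under a general position hypothesis. Our proofs use none of these results.

Rosenblatt and Seymour [4] described all homometric pairs, that is, pairs with the same ACF, through factorization. The basic example is the pair $\mathcal T+\mathcal V$ and $-\mathcal T+\mathcal V$; see also [5]. This description does not by itself bound the rank, because the factors can have many more terms than their product.

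Two dimensions do not always suffice, even without collisions. Taking the two parameters of the six-point family to be independent vectors gives
$$\{(0,0),(1,0),(-2,1),(-2,2),(0,2),(-1,3)\},$$
$$\{(0,0),(1,0),(2,1),(1,2),(-1,2),(-1,3)\}.$$
These planar sets are collision-free, homometric and inequivalent. Thus [1, Th. 4], which asserts uniqueness for all collision-free signals with $D\ge2$, needs an exception.

### B. Discrete PR and sparse polynomials

Generic uniqueness was proved by Hayes [8] for multidimensional signals, and by Jaganathan, Oymak and Hassibi [9] for sparse signals with aperiodic support. Results for generic coefficients do not cover prescribed ones.

The closest quantitative result is due to Schinzel [10]; see also [11, Prop. 1]. Fix $N$ nonzero rational coefficients, and let the exponents range from $0$ to $M$, the first being $0$. Then only $O(M^{N/2})$ choices give a polynomial with reducible noncyclotomic part. For the turnpike problem this yields a failure probability $O(M^{-(N/2-1)})$. Random sparse polynomials with coefficients $0,1$ are studied further in [11], [12].

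Newton polytopes are a standard tool for proving irreducibility [13]. A Minkowski decomposable $r$-polytope has at least $2r$ vertices, a result that goes back to Kallay [14]. In view of these works and Schinzel's, the case $k=1$ of Theorem 1 and the threshold $N/2$ should be regarded as essentially known. Our contribution is the range $k\ge2$ and its consequences.

For products without cancellation, lower bounds on the number of terms follow from Ruzsa's extension of Freiman's dimension lemma [15]. Theorem 1 is a counterpart that permits cancellation.

## IV. Uniqueness of the sparse PR problem

### A. Uniqueness condition: arbitrary coefficients

By Proposition 1, an ambiguity requires a factorization. The next theorem says how many deltas such a factorization costs.

**Theorem 1.** Let $P,Q$ be nonzero complex Laurent polynomials and let $r=\operatorname{rk}(PQ)$. If $k\ge0$ is an integer with $\operatorname{rk}P\ge k$, $\operatorname{rk}Q\ge k$ and $r\ge2k$, then
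$$|PQ|\ge(k+1)(r-k+1).$$

The proof is in Appendix A. For all $k\le r/2$, equality holds for
$$(1+x_1+\dots+x_k)(1+w_1+\dots+w_{r-k}).$$

Equality can also hold when both factors have full rank. Split $r+1$ variables as evenly as possible into two groups, with sums $A$ and $B$. Then $(A+B)(A-B)$ has $\lfloor(r+2)^2/4\rfloor$ terms, which is the bound for $k=\lfloor r/2\rfloor$. Here about half of the sumset of the two supports cancels.

Counting vertices cannot prove Theorem 1, since a prism with $2r$ vertices is the sum of two full-dimensional polytopes. The theorem also fails in positive characteristic $\ell$, where $(1+x_1+\dots+x_r)^\ell$ has only $r+1$ terms.

**Corollary 1.** Let $f$ be $N$-sparse of rank $r$. Suppose that $1\le k\le r/2$ and $N<(k+1)(r-k+1)$. For every sparse $g$ with the same ACF, there are sparse signals $h,v$ such that
$$f=h*v,\qquad g\sim h(-\,\cdot)*v,\qquad \operatorname{rank}h<k.$$

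This follows from Proposition 1 and Theorem 1, after exchanging the factors if necessary. For $k=1$ it gives uniqueness. In general, it says that every solution is equivalent to $f$ passed through an all-pass filter that depends on fewer than $k$ linear forms in the frequency.

### B. Uniqueness condition: coefficients of equal magnitude

When the coefficients have equal magnitude, a nonsymmetric factor of rank one becomes more expensive. The cases $k=2$ and $k=3$ of Theorem 1 then determine the threshold.

**Theorem 2.** The largest ambiguous ranks are as follows.

1. For $N\ge3$, $\rho_{\mathbb R}(N)=\lfloor N/2\rfloor$.
2. For $N\ge7$, $\rho_\pm(N)=\lfloor N/3\rfloor+1$. The upper bound holds for every $N$.
3. For $N\ge18$,
$$\rho_1(N)=\begin{cases}\lfloor N/3\rfloor+1,&\text{if }3\mid N\text{ or }N=20,\\ \lfloor N/3\rfloor,&\text{otherwise.}\end{cases}$$
The first value also holds for $N=9,12,15,16$.

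Each value is attained by a pair of $N$-sparse signals in the stated class. If $N=3n\ge15$, every ambiguous signal with unit coefficients and rank $n+1$ has support $\mathcal T+\mathcal V$, where $|\mathcal T|=3$ and $|\mathcal V|=n$.

The proof is in Appendix B. Above these thresholds, uniqueness requires no prior knowledge of the sparsity or the coefficients of the solution.

The rank bounds the affine dimension, and the examples in Appendix B have full-dimensional lattice supports. This gives the following geometric form.

**Corollary 2.** For $D\ge4$, two inequivalent homometric sets that affinely span $\mathbb R^D$ have at least $3D-3$ points each. This number is attained.

### C. Probability of uniqueness on discrete domains

Fix one of the three classes of coefficients. Call an $N$-point support *exceptional* if it carries a signal of that class whose ACF is shared by an inequivalent signal with at most $N$ deltas.

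For unit coefficients, this is exactly non-uniqueness in the turnpike problem. Indeed, the ACF forces the coefficients of the second signal to have sum $\pm N$ and sum of squares $N$. By the Cauchy–Schwarz inequality, there are $N$ of them and they are all $1$ or all $-1$.

**Theorem 3.** Fix $D$, a class of coefficients, and a value of $N$ covered by Theorem 2. Let $\rho$ be the corresponding threshold.

1. The exceptional supports, viewed as tuples in $(\mathbb R^D)^N$, lie in finitely many linear subspaces of dimension at most $D(\rho+1)$.
2. As $M\to\infty$, a uniformly random $N$-subset of $\{1,\dots,M\}^D$ is exceptional with probability
$$\Theta\big(M^{-D(N-1-\rho)}\big).$$
3. For unit coefficients, $D=1$ and $N=3n\ge15$, this probability is
$$\frac{(3n)!}{(n+2)!}\,M^{-(2n-2)}\big(1+O(1/M)\big).$$

The implied constants depend only on $N$ and $D$.

The proof is in Appendix C. For the turnpike problem, it replaces the exponent $N/2-1$ obtained from [10] by the exact exponent, which is $2N/3+O(1)$.

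## V. Conclusions

A support of large enough rank guarantees uniqueness, regardless of collisions. The threshold is about $N/2$ for arbitrary coefficients and about $N/3$ for coefficients of equal magnitude. The same thresholds give the exact order of the failure probability on large grids. When $N\ge15$ is a multiple of three, almost all ambiguous turnpike instances come from reflecting a three-point motif.

For unit coefficients and $N\in\{7,8,10,11,13,14,17\}$, our arguments give $\lfloor N/3\rfloor\le\rho_1(N)\le\lfloor N/3\rfloor+1$ but do not decide between the two values. All the results concern exact data, and stability under noise remains to be studied.

## Appendix

### A. Proof of Theorem 1

Put $F=PQ$, and let $\Pi$ be its Newton polytope. It is the Minkowski sum of the Newton polytopes of $P$ and $Q$. Each nonempty face $\sigma$ of $\Pi$ is uniquely a sum of faces of these two polytopes. Keeping only the terms on the respective faces gives $F_\sigma=P_\sigma Q_\sigma$.

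For faces $\sigma\subsetneq\tau$ we use two facts, which hold equally for $Q$:
$$P_\tau\ne P_\sigma\ \Longrightarrow\ \operatorname{rk}P_\tau\ge\operatorname{rk}P_\sigma+1,\tag{1}$$
$$P_\tau=P_\sigma\ \Longrightarrow\ |F_\tau|-|F_\sigma|\ge\operatorname{rk}P_\sigma+1.\tag{2}$$
Fact (1) holds because a proper face has smaller dimension. For (2), the polynomial $F_\tau-F_\sigma=P_\sigma(Q_\tau-Q_\sigma)$ is a nonzero multiple of $P_\sigma$. Its rank is therefore at least $\operatorname{rk}P_\sigma$.

Set $\kappa(i)=\min(k,\lfloor i/2\rfloor)$. Call a face $\sigma$ *balanced* if both $P_\sigma$ and $Q_\sigma$ have rank at least $\kappa(\dim\sigma)$. By hypothesis, $\Pi$ is balanced.

**Lemma 1.** Every balanced face $\tau$ of dimension $i\ge1$ has a balanced facet.

*Proof.* Vertices are balanced, so assume $i\ge2$. We use two standard properties of mixed volumes of polytopes [16, Sec. 5.1].

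First, in $\mathbb R^{a+b}$, the mixed volume of $a$ copies of $K$ and $b$ copies of $L$ is nonzero if and only if
$$\dim K\ge a,\qquad \dim L\ge b,\qquad \dim(K+L)=a+b.$$
Second,
$$V(K_1,\dots,K_i)=\frac1i\sum_{\|\mathbf u\|=1}h_{K_1}(\mathbf u)\,V(K_2^{\mathbf u},\dots,K_i^{\mathbf u}).$$
Here $h$ is the support function, $K^{\mathbf u}$ is the face exposed by $\mathbf u$, and the mixed volumes on the right are $(i-1)$-dimensional. Only finitely many terms are nonzero.

Let $K,L$ be the Newton polytopes of $P_\tau,Q_\tau$. Since $2\kappa(i)\le i\le\dim K+\dim L$, we can write $i=a+b$ with
$$\kappa(i)\le a\le\dim K,\qquad \kappa(i)\le b\le\dim L.$$
By symmetry assume $a\ge b$. The mixed volume of $a$ copies of $K$ and $b$ copies of $L$ is nonzero. Hence, for some $\mathbf u$, so is that of $a-1$ copies of $K^{\mathbf u}$ and $b$ copies of $L^{\mathbf u}$.

Therefore $K^{\mathbf u}+L^{\mathbf u}$ is a facet of $\tau$, with $\dim K^{\mathbf u}\ge a-1$ and $\dim L^{\mathbf u}\ge b$. It is balanced because $a-1\ge\lceil i/2\rceil-1\ge\kappa(i-1)$ and $b\ge\kappa(i-1)$. ∎

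The next lemma treats a face whose terms all lie on two adjacent facets. Its last step uses the classical link between critical values and reducibility of polynomials with separated variables; compare [17].

**Lemma 2.** Let $\tau$ be a face of dimension $i\ge2$. Let $\sigma',\sigma''$ be facets of $\tau$ that meet in a face $\sigma$ of dimension $i-2$. Suppose that every exponent of $F_\tau$ lies in $\sigma'\cup\sigma''$, and that $P_\tau\ne P_\sigma$ and $Q_\tau\ne Q_\sigma$. Then:

(a) $P_{\sigma'},P_{\sigma''}\ne P_\sigma$ and $Q_{\sigma'},Q_{\sigma''}\ne Q_\sigma$;

(b) $|F_\tau|-|F_\sigma|\ge i+1$.

*Proof.* Multiply $P,Q$ by monomials so that $P_\sigma,Q_\sigma$ have nonzero constant terms. The exponents of $P_\tau$ and $Q_\tau$ then lie in $\tau$.

Choose a rational basis of the span of $\tau$, consisting of a basis of the span of $\sigma$, a vector in $\sigma'\setminus\sigma$, and a vector in $\sigma''\setminus\sigma$. Scale it so that all these exponents have integer coordinates. In the corresponding variables $\mathbf x=(x_1,\dots,x_{i-2})$, $y$, $z$, both factors belong to $\mathbb C[\mathbf x^{\pm1}][y,z]$. Restriction to $\sigma'$ sets $z=0$, and restriction to $\sigma''$ sets $y=0$. By hypothesis,
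$$P_\tau Q_\tau=F_\sigma(\mathbf x)+U(\mathbf x,y)+W(\mathbf x,z),\tag{3}$$
where $U\ne0$ is divisible by $y$ and $W\ne0$ is divisible by $z$.

(a) The leading coefficient of (3) in $y$ does not involve $z$. The same is therefore true of each factor. If $\deg_yP_\tau=0$, then $P_\tau$ involves neither $y$ nor $z$, contrary to $P_\tau\ne P_\sigma$. So $\deg_yP_\tau>0$, and its leading term in $y$ survives when $z=0$. Hence $P_{\sigma'}\ne P_\sigma$. The other three assertions follow in the same way.

(b) Suppose that $|U|+|W|\le i$. The exponents $\mathbf e$ of $U$ and $W$ then lie on a hyperplane $\langle\boldsymbol\omega,\mathbf e\rangle=c$, with $\boldsymbol\omega\in\mathbb Z^i\setminus\{0\}$ and $c\in\mathbb Z$. Since $F_\tau$ has rank $i$, some exponent of $F_\sigma$ lies off this hyperplane.

For $t\in\mathbb C\setminus\{0\}$, multiply the $j$-th variable in (3) by $t^{\omega_j}$ and divide the identity by $t^c$. This leaves $U$ and $W$ unchanged. It turns $F_\sigma$ into an element $\gamma_t\in\mathbb C[\mathbf x^{\pm1}]$ that takes infinitely many values as $t$ varies.

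Let $\mathbb K$ be an algebraic closure of $\mathbb C(\mathbf x)$. We have shown that $U(y)+W(z)+\gamma$ is a product of two nonconstant polynomials in $\mathbb K[y,z]$ for infinitely many $\gamma\in\mathbb K$.

Let $\mu=\deg_yU$ and $\nu=\deg_zW$, and put $\tilde U(y)=U(y^\nu)$ and $\tilde W(z)=W(z^\mu)$. For each such $\gamma$, the polynomial $\tilde U+\tilde W+\gamma$ is again a product of two nonconstant factors. Its homogeneous part of top degree is $\alpha y^{\mu\nu}+\beta z^{\mu\nu}$ with $\alpha\beta\ne0$, which is squarefree. The projective curves of the two factors therefore do not meet at infinity. By Bézout's theorem they meet at some $(y_0,z_0)\in\mathbb K^2$.

At this point the product and its two partial derivatives vanish:
$$\tilde U'(y_0)=0,\qquad\tilde W'(z_0)=0,\qquad\gamma=-\tilde U(y_0)-\tilde W(z_0).$$
In characteristic zero, these equations allow only finitely many $\gamma$. This is a contradiction. ∎

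*Proof of Theorem 1.* By Lemma 1 there is a chain of balanced faces
$$\sigma_0\subset\sigma_1\subset\dots\subset\sigma_r=\Pi,\qquad\dim\sigma_i=i.$$
Choose such a chain with $\sum_i|F_{\sigma_i}|$ as small as possible. Put $d_0=1$ and $d_i=|F_{\sigma_i}|-|F_{\sigma_{i-1}}|$. We prove by induction that
$$d_i\ge\kappa(i)+1.\tag{4}$$
This is clear for $i=0,1$.

For $i\ge2$, write $\sigma=\sigma_{i-2}$, $\sigma'=\sigma_{i-1}$ and $\tau=\sigma_i$. Exactly one other face $\sigma''$ lies strictly between $\sigma$ and $\tau$, and $\sigma'\cap\sigma''=\sigma$. Put $d''=|F_{\sigma''}|-|F_\sigma|$. Then
$$d_i=d''+e,$$
where $e$ counts the exponents of $F_\tau$ outside $\sigma'\cup\sigma''$. If $\sigma''$ is balanced, it can replace $\sigma'$ in the chain, so minimality gives
$$d''\ge d_{i-1}.\tag{5}$$

*Case 1: $e\ge1$.* It suffices to show that $d''\ge\kappa(i)$. If $\sigma''$ is balanced, then (5) and the induction hypothesis give $d''\ge\kappa(i-1)+1\ge\kappa(i)$. Otherwise, after exchanging $P$ and $Q$ if necessary,
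$$\operatorname{rk}P_{\sigma''}\le\kappa(i-1)-1\le\kappa(i-2)\le\operatorname{rk}P_\sigma.$$
By (1), $P_{\sigma''}=P_\sigma$. By (2), $d''\ge\kappa(i-2)+1\ge\kappa(i)$.

*Case 2: $e=0$, and $P_\tau=P_\sigma$ or $Q_\tau=Q_\sigma$.* Assume the former. Then $P_\tau=P_{\sigma'}$, and (2) gives $d_i\ge\operatorname{rk}P_\tau+1\ge\kappa(i)+1$.

*Case 3: $e=0$, $P_\tau\ne P_\sigma$ and $Q_\tau\ne Q_\sigma$.* By Lemma 2(a) and (1), both factors have rank at least $\kappa(i-2)+1$ on $\sigma''$. So $\sigma''$ is balanced, and (5) gives $d_i=d''\ge d_{i-1}$. By Lemma 2(b), $d_i+d_{i-1}\ge i+1$. Hence
$$d_i\ge\lceil(i+1)/2\rceil=\lfloor i/2\rfloor+1\ge\kappa(i)+1.$$

This proves (4). Summing over $i$ gives
$$|F|\ge2(1+\dots+k)+(k+1)(r-2k+1)=(k+1)(r-k+1).\qquad∎$$

### B. Proof of Theorem 2

Let $f$ be ambiguous, with $N$ deltas and rank $r$. By Proposition 1, $F=PQ$ with neither factor symmetric. Monomials are symmetric, so we may assume
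$$1\le p:=\operatorname{rk}P\le\operatorname{rk}Q.$$

Group the terms of $F$ according to the cosets of the direction space of the Newton polytope of $P$. We call the nonzero polynomials so obtained *slices*. Each slice is $P$ times the corresponding part of $Q$, so it has rank exactly $p$. The occupied cosets affinely span a space of dimension $r-p$, so there are at least $r-p+1$ slices.

**Upper bound for arbitrary coefficients.** We have $N\ge2r$. This is clear for $r=1$, and otherwise it is Theorem 1 with $k=1$.

**Upper bound for coefficients $\pm1$.** Suppose first that $p=1$. Up to monomial factors, $P$ and the slices are polynomials in a single monomial, with nonzero constant terms. If a slice had two terms, all its roots would lie on the unit circle, and so would those of $P$. A real polynomial with this property is symmetric. Hence every slice has at least three terms, and
$$p=1\ \Longrightarrow\ N\ge3r.\tag{6}$$

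If $p\ge2$ and $r\ge4$, Theorem 1 with $k=2$ gives $N\ge3r-3$. If $r\le3$, the same bound follows from $N\ge2r$. Thus $r\le\lfloor N/3\rfloor+1$ in all cases.

**Upper bound for unit coefficients.** Theorem 1 with $k=3$ gives
$$p\ge3,\ r\ge6\ \Longrightarrow\ N\ge4(r-2).\tag{7}$$

Suppose that $p=2$ and that some slice $S$ has three terms. By Theorem 1 with $k=1$, a trinomial of rank two is not a product of two factors of positive rank. So $S$ equals $P$ up to a scalar and a monomial, and $S$ divides $F$. The quotient has rational coefficients, hence integer coefficients by Gauss's lemma. Setting all variables equal to $1$ shows that $3\mid N$. Consequently,
$$p=2,\ 3\nmid N\ \Longrightarrow\ N\ge4(r-1).\tag{8}$$

Now let $N\ge19$, $N\ne20$ and $3\nmid N$, and suppose that $r>\lfloor N/3\rfloor$. Then $r\ge7$, and (6) excludes $p=1$. By (7) and (8), $r\le\lfloor N/4\rfloor+2$. But $\lfloor N/4\rfloor+2\le\lfloor N/3\rfloor$ for $N=19,22,23$ and for all $N\ge24$. This is a contradiction.

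**The equality case.** Let $N=3n\ge15$ and $r=n+1$. Then (6) excludes $p=1$, and (7) excludes $p\ge3$ because $4n-4>3n$. Hence $p=2$, and there are at least $n$ slices with at least three terms each. So there are exactly $n$ slices, all trinomials. As shown above, each equals $P$ up to a scalar and a monomial. The support is therefore a disjoint union of $n$ translates of one three-point set.

**Examples.** In each example we take $F=PQ$ and $G=P^*Q$, and the rank of $F$ equals the number of variables. An affinely independent set of at least three points is not centrally symmetric, so a polynomial with such a support is not symmetric.

*Arbitrary coefficients.* Take $P=1+2x$ and
$$Q=\begin{cases}3+w_1+\dots+w_{n-1},&N=2n,\ n\ge2,\\3+x+w_1+\dots+w_{n-1},&N=2n+1,\ n\ge1.\end{cases}$$
Neither factor is symmetric. Both $F$ and $G$ have $N$ terms and rank $n$.

*Coefficients $\pm1$.* Take $P=1+x+y$ and
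$$Q=\begin{cases}1+w_1+\dots+w_{n-1},&N=3n,\ n\ge3,\\(1-x)+w_1+\dots+w_{n-1},&N=3n+1,\ n\ge2,\\(1-x)+(1-y)w_1+w_2+\dots+w_{n-1},&N=3n+2,\ n\ge2.\end{cases}$$
Each factor has at least three exponents, and they are affinely independent. Moreover,
$$P\cdot(1-x)=1-x^2+y-xy,\qquad P^*\cdot(1-x)=x^{-1}-x+y^{-1}-xy^{-1},$$
and similarly for $1-y$. So $F$ and $G$ have $N$ terms, coefficients $\pm1$, and rank $n+1$.

*Unit coefficients.* For $N=3n$, use the preceding example. For $N=16$ and $N=20$, take $P=1+x+y+z$ and $Q=1+w_1+\dots+w_m$, with $m=3$ and $m=4$. The ranks are $6$ and $7$.

For $N=3n+1$ or $3n+2$ with $n\ge2$, let $P=1-x+x^3$ and $E_s=1+x+\dots+x^{s-1}$. Then
$$PE_3=1+x^4+x^5,\qquad PE_4=1+x^3+x^5+x^6,$$
$$PE_5=1+x^3+x^4+x^6+x^7.$$
Up to a monomial, $P^*E_s$ is the reversal of $PE_s$. Take
$$Q=E_s+(w_1+\dots+w_{n-1})E_3,\qquad s=N-3(n-1)\in\{4,5\}.$$
The polynomial $P$ is not symmetric, and setting $x=1$ shows that $Q$ is not symmetric either. Both $F$ and $G$ have $N$ unit coefficients and rank $n$. ∎

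### C. Proof of Theorem 3

Consider two signals with locations $(\mathbf a_i)_{i\le N}$ and $(\mathbf b_j)_{j\le N'}$, where $N'\le N$. Their *pattern* is the list of all equalities that hold among the differences $\mathbf a_i-\mathbf a_{i'}$ and $\mathbf b_j-\mathbf b_{j'}$, zero differences included. The number of patterns is bounded in terms of $N$.

Once the coefficients are fixed, the pattern determines whether the locations of each signal are distinct and whether the two ACFs agree. It also determines whether the signals are equivalent. Indeed, an equivalence is a matching $\pi$ of the coefficients, up to a common sign, such that $\mathbf a_i-\mathbf a_1=\pm(\mathbf b_{\pi(i)}-\mathbf b_{\pi(1)})$ for all $i$, again with a common sign.

**Part 1.** Take an exceptional support and a pair of signals that witnesses it. Let $L\subset\mathbb R^{N+N'}$ be the rational subspace defined by the equalities of their pattern. Let $L'$ be its projection onto the first $N$ coordinates. Each of the $D$ coordinates of the locations gives a point of $L$, so the support lies in $(L')^D$.

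Choose $(\boldsymbol\alpha,\boldsymbol\beta)\in L$ outside every rational hyperplane that does not contain $L$. This point has exactly the given pattern. With the original coefficients, $\boldsymbol\alpha$ therefore carries an ambiguous signal on $\mathbb R$ in the same class.

The rational linear forms that vanish at $\boldsymbol\alpha$ are exactly those that vanish on $L'$. So the entries of $\boldsymbol\alpha$ span a rational vector space of dimension $\dim L'$, and their differences span one of dimension at least $\dim L'-1$. Hence $\dim L'\le\rho+1$.

**Part 2.** A subspace of dimension $m$ projects injectively onto some $m$ coordinates. It therefore contains at most $M^m$ points with all coordinates in $\{1,\dots,M\}$. By Part 1, there are $O(M^{D(\rho+1)})$ exceptional supports on the grid.

For the lower bound, take the extremal pair $F,G$ from Appendix B, whose exponents lie in $\mathbb Z^\rho$. Apply the maps
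$$\mathbf e\mapsto\mathbf u_0+e_1\mathbf u_1+\dots+e_\rho\mathbf u_\rho,\qquad\mathbf u_j\in\mathbb Z^D,$$
with $\mathbf u_0\in[M/3,2M/3]^D$ and $\|\mathbf u_j\|_\infty\le\varepsilon M$ for $j\ge1$. For a small fixed $\varepsilon>0$, the images lie in the grid.

There are $\Theta(M^{D(\rho+1)})$ such maps. Those that change the pattern satisfy one of boundedly many nontrivial linear equations, so they form a fraction $O(1/M)$. Since $F$ has rank $\rho$, a map is determined by its values on the exponents of $F$. Each support thus arises from at most $N!$ maps.

There are therefore $\Theta(M^{D(\rho+1)})$ exceptional supports. Dividing by $\binom{M^D}{N}$ proves the claim.

**Part 3.** Here $\rho=n+1$. The patterns with $\dim L'\le n+1$ contribute $O(M^{n+1})$ supports.

If $\dim L'=n+2$, the signal carried by $\boldsymbol\alpha$ has rank $n+1$. By the equality case of Theorem 2, its entries can be labelled as $t_i+v_j$, with $i\le3$ and $j\le n$. This property is a system of rational linear equations, so it holds throughout $L'$. Thus all the remaining exceptional supports have the form $\mathcal T+\mathcal V$, where
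$$\mathcal T=\{0,s,t\},\quad0<s<t,\qquad\mathcal V\subset\{1,\dots,M-t\},\quad|\mathcal V|=n.$$
The number of such pairs $(\mathcal T,\mathcal V)$ is
$$\sum_{t=2}^{M}(t-1)\binom{M-t}{n}=\binom{M}{n+2}.$$

For all but $O(M^{n+1})$ of these pairs, the sets $\mathcal T+\mathcal V$ and $-\mathcal T+\mathcal V$ have the same pattern as when $s,t,v_1,\dots,v_n$ are rationally independent. By the example for $N=3n$ in Appendix B, the set $\mathcal T+\mathcal V$ is then an exceptional $N$-point support.

Such a support also determines the pair. Its only positive differences of multiplicity $n\ge5$ are $s$, $t$ and $t-s$, since the others have multiplicity $1$ or $3$. Joining the points at these distances recovers the $n$ translates of $\mathcal T$.

The number of exceptional supports is therefore $\binom M{n+2}+O(M^{n+1})$. Dividing by $\binom M{3n}$ completes the proof. ∎
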